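# SHARP HYPERGEOMETRIC BOUNDS FOR SAMPLE SUMS IN POST-ELECTION AUDITS

Claude

*Autonomous unpublished manuscript*

An audit that finds little error in total ought to be evidence that there is little error in all. To measure that evidence, one must find the arrangement of error that is most likely to produce a small sample sum. This paper finds it for simple random sampling, at integer totals and integer thresholds away from the mean. Suppose $N$ numbers in $[0,1]$ have integer total $D$, and $n$ of them are drawn without replacement. For every integer $t\le nD/N-3$, the chance that the sample sum is at most $t$ is largest when $D$ of the numbers are one and the rest are zero. The maximum is thus exactly a hypergeometric tail probability and, when it is positive, no other population attains it. An upper bound of the same form holds for noninteger $D$ and $t$. For stratified samples that take at least one precinct in $m$ from each stratum, with $m\ge2$ an integer, the corresponding bound for $t\le (D+1)/m-2$ is binomial. At integer $D$ and $t$, that bound is attained if at least $D$ strata are sampled at exactly that rate.

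**1. Introduction.** Hand counts rarely agree perfectly with machine counts. An auditor who has tallied a random sample of precincts must decide whether the discrepancies are small enough to rule out an error that changed the winner.

Stark (2008) made that decision a hypothesis test. His test statistic is the largest weighted error in the sample. He computed its $P$-value exactly, by finding the outcome-changing allocation of error that is hardest to detect. But the maximum discards information. It treats one bad precinct in a sample of a hundred as if all hundred were equally bad, so a single mishap can force a full recount.

The obvious remedy is to add the errors up. In his Section 6.3, Stark considers the sample sum and sets it aside: its worst-case tail probabilities are much harder to find, because the least detectable allocation of error is no longer evident. After rescaling, the question is this. Among all lists of $N$ numbers in $[0,1]$ with total $D$, which maximizes the chance that a simple random sample of size $n$ has sum at most $t$?

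The question is older than risk-limiting audits. Hoeffding (1963) gave exponential upper bounds for this probability. Serfling (1974), Bardenet and Maillard (2015) and Greene and Wellner (2017) sharpened such bounds to reflect the sampling fraction. For integer $D$, zero–one populations maximize the expectation of every convex function of the sum [Kemperman (1973)]. Combined with the argument of Bentkus (2004), that bounds the tail by $e$ times the hypergeometric tail. But the indicator of a tail is not convex, and these methods determine neither the maximum nor the population that attains it. Indeed, zero–one populations are not always worst (Section 5.2).

The version with replacement was posed as an auditing problem by Spinetto (1986). Meester (2008) solved it for $n=2$, extending Hoeffding and Shrikhande (1955). The single threshold $t=n-1$ corresponds to the fractional form of Erdős's matching problem; see Alon et al. (2012) and Chi, Sun and Wang (2026).

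This paper shows that if $D$ and $t$ are integers and $t\le nD/N-3$, then
$$
\max_{x\in[0,1]^N,\ \sum_p x_p\ge D}\ \mathbb P\{\text{sample sum}\le t\}
=\sum_{j=0}^{t}\frac{\binom Dj\binom{N-D}{n-j}}{\binom Nn}. \tag{1}
$$
If $t\ge nD/N$, the maximum is one, attained by a constant population. So for every $N$, $n$ and integer $D$, the problem is solved at all but at most three integer thresholds. To my knowledge, (1) is new. In this range, tables built for sampling items that are simply good or bad remain valid, with no correction, when items can be partly bad. A second result gives a sharp bound for stratified samples drawn at a unit-fraction rate, such as 1% or 5%.

Audits since 2008 have largely worked around the problem. They use conservative probability inequalities [Stark (2009)], sharper calculations for the maximum [Higgins, Rivest and Stark (2011)] or martingales [Waudby-Smith, Stark and Ramdas (2021); Stark (2023)]. Finite-sample tests that use the whole sample have been established for independent draws by Vlassis and Thomas (2026) and Zhu and Duchi (2026). Rodríguez (2026) transfers the first of these to sampling without replacement by correcting the hypothesized mean, and shows that its natural finite-population analogue is invalid without a correction.

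The closest antecedent of the proof is the generalized binomial $P$-value of Zhu and Duchi, which compares two integrals computed from a sample with one observation removed. Step 1 of Appendix A.1 gives a counterpart for sampling without replacement. It tilts the sampling design and differentiates, in the manner of Margulis (1974) and Russo (1981). The remaining steps find the exact maximum of the resulting ratio of integrals.

**2. Assumptions and notation.** The setting is that of Stark (2008). The hand tally defines the truth. Error in precinct $p$ overstates the margin by at most $e_p$, a quantity the audit observes if it tallies that precinct. Bounds $e_p\le u_p$ are known in advance. The apparent outcome can be wrong only if $\sum_p e_p\ge M$, where $M$ is the apparent margin. The null hypothesis is
$$
e_p\le u_p\ \text{ for all } p,\qquad \sum_p e_p\ge M. \tag{2}
$$
The errors are fixed. Only the sample is random.

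TABLE 1. *Notation*

| Symbol | Meaning |
|---|---|
| $\mathcal N=\{1,\dots,N\}$ | the precincts in the contest |
| $\mathcal J$, $n$ | the sample and its size |
| $e_p$, $u_p$ | the overstatement in precinct $p$ and its upper bound |
| $g_p$ | a baseline for $e_p$, chosen before the audit |
| $x_p$ | the taint of precinct $p$, a number in $[0,1]$ |
| $x(\mathcal S)$ | $\sum_{p\in\mathcal S}x_p$, and likewise for other vectors |
| $D$ | a lower bound on the total taint under the null hypothesis |
| $t$ | a threshold for the test statistic $x(\mathcal J)$ |
| $z_+$ | $\max(z,0)$ |

**3. Testing the outcome with the sample sum.**

3.1. *The test statistic.* Choose baselines $g_p<u_p$, and suppose $\sum_p g_p<M\le\sum_p u_p$. One might take $g_p=0$, or $g_p=2$ votes to ignore stray marks. The *taint* of precinct $p$ is
$$
x_p=\frac{(e_p-g_p)_+}{u_p-g_p}.
$$
The test statistic is $x(\mathcal J)$. Since $e_p\le g_p+(u_p-g_p)x_p$, the null hypothesis implies $x(\mathcal N)\ge D$, where
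$$
D=\min\Big\{z(\mathcal N): z\in[0,1]^N,\ \sum_p(u_p-g_p)z_p\ge M-\sum_p g_p\Big\}. \tag{3}
$$
To compute $D$, taint precincts completely in decreasing order of $u_p-g_p$ until the constraint is met, using a fraction of the last precinct if necessary.

3.2. *Tail probabilities for the sample sum.* The taints observed in an audit need not have an integer sum, so we interpolate the hypergeometric distribution function. Define
$$
H(t;N,D,n)=\mathbb P\{X<Y\},
$$
where $X$ and $Y$ are independent and
$$
X\sim\operatorname{Beta}(n-t,\ N-D-n+t+1),\qquad Y\sim\operatorname{Beta}(t+1,\ D-t).
$$

For integer $D$ and $t$, $H$ equals the right side of (1) [Altham (1969)]. To see why, give $N-D$ good items and $D$ bad items independent uniform labels, and sample the $n$ items with the smallest labels. The sample has at most $t$ bad items exactly when the $(n-t)$th smallest good label is below the $(t+1)$st smallest bad label.

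CLAIM 1. *Let $\mathcal J$ be a simple random sample of size $n$ from $\mathcal N$, where $1\le n\le N$. Let $D\in[0,N]$ and $t$ be real numbers with*
$$
\max(0,\ n+D-N)\ \le\ t\ \le\ \frac{(n-1)(D+1)}{N}-2. \tag{4}
$$
*Then every $x\in[0,1]^N$ with $x(\mathcal N)\ge D$ satisfies*
$$
\mathbb P\{x(\mathcal J)\le t\}\le H(t;N,D,n). \tag{5}
$$
*If $D$ and $t$ are integers, equality holds if and only if $x$ has $D$ components equal to one and the rest equal to zero.*

The proof is in Appendix A.1.

The lower limit in (4) costs nothing, because the sample sum cannot fall below it. The upper limit is at least $nD/N-3$, which gives (1). It is at least $nD/N-2$ when $n\ge D+1$. Applying the claim to $1-x$ gives the corresponding result for upper tails.

Suppose $D$ in (3) and $t$ are integers satisfying (4). Then $H$ is the exact maximum of the tail probability over the null hypothesis (2). It is attained by setting $e_p=u_p$ in the $D$ precincts with the largest values of $u_p-g_p$, and $e_p=g_p$ elsewhere. When $t=0$, it is $\binom{N-D}{n}/\binom Nn$, which has the form of Stark's $P$-value for the maximum.

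**4. Putting it together.**

4.1. *Simple random samples of precincts.* To limit the risk of confirming a wrong outcome to $\alpha<1$, proceed as follows.

1. Choose the baselines and compute $D$ from (3).
2. Fix sample sizes $n_1<n_2<\cdots$ ending at $N$, and levels $\alpha_1,\alpha_2,\dots$ with sum at most $\alpha$.
3. Put the precincts in random order. At stage $i$, tally the first $n_i$ and let $t_i$ be the sum of their taints.
4. Set $P_i=0$ if $t_i<n_i+D-N$. Otherwise set $P_i=H(t_i;N,D,n_i)$ if (4) holds, and $P_i=1$ if it does not.
5. Confirm the outcome if $P_i\le\alpha_i$. Otherwise continue, accepting the hand count if every precinct has been tallied.

Under the null hypothesis, $P_i$ is at least the true distribution function of the test statistic evaluated at $t_i$. Hence $\mathbb P\{P_i\le\alpha_i\}\le\alpha_i$, and the overall risk is at most $\alpha$.

4.2. *Stratified random samples of precincts.* Audit laws often have each county draw its own sample. Suppose stratum $h$ consists of the $N_h$ precincts in $\mathcal N_h$. A simple random sample of size $n_h$ is drawn from each stratum, independently, and $\mathcal J$ is the union of those samples.

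CLAIM 2. *Let $m\ge2$ and $1\le m_h\le m$ be integers with $n_h\ge N_h/m_h$ for every $h$. Let $D$ and $t$ be real numbers with*
$$
0\le t\le (D+1)/m-2. \tag{6}
$$
*Then every $x\in[0,1]^N$ with $\sum_h(m/m_h)\,x(\mathcal N_h)\ge D$ satisfies*
$$
\mathbb P\{x(\mathcal J)\le t\}\le\mathbb P\{\operatorname{Beta}(t+1,D-t)>1/m\}. \tag{7}
$$
*If $D$ and $t$ are integers, the right side is $\mathbb P\{\operatorname{Binomial}(D,1/m)\le t\}$. If also at least $D$ strata have $N_h=mn_h$, the bound is attained by putting one completely tainted precinct in each of $D$ such strata and no taint elsewhere.*

The proof is in Appendix A.2.

The hypothesis on $x$ holds whenever $x(\mathcal N)\ge D$. Its weighted form gives credit to counties that sample more than the minimum. The bound (7) can replace $H$ in the procedure of Section 4.1, with $P_i=1$ when (6) fails.[^1]

**5. Examples.**

5.1. *A contest with two bad precincts.* Consider a hypothetical contest with $N=1{,}000$ precincts, a common bound $u_p=u$ and margin $M=50u$. With $g_p=0$, we have $D=50$. A simple random sample of 100 precincts finds two with taint $1/2$ and no other error.

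The $P$-value based on the maximum taint is one, because a taint of 5% in every precinct would account for the margin. It stays at one until every precinct has been counted.

The sample sum is $t=1$, and (4) allows any $t\le3.049$. Table 2 compares bounds on its tail probability. The sum confirms the outcome at significance level 5%.

TABLE 2. *Bounds on the chance that the sample sum is at most one*

| Method | Bound |
|---|---|
| Serfling (1974) | 70% |
| Hoeffding (1963), relative entropy form | 8.4% |
| Claim 1 (attained) | 3.1% |

Had the same errors appeared in a sample of 10% of the precincts in each county, Claim 2 would give 3.4%.

5.2. *Thresholds near the mean.* Some gap between $t$ and $nD/N$ is necessary. Take $N=9$, $n=2$, $D=5$ and $t=1$, so that $t<nD/N=10/9$. The zero–one population gives probability $26/36$. A population with eight halves and a single one gives $28/36$.

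For a wider gap, keep $t=1$ and let every taint be $1/n$ or 1. Let $n\to\infty$ and $N/n\to\infty$, with $D$ an integer and $nD/N\to\mu>1$. The chance that the sum is at most one tends to $e^{-(\mu-1)}$. The hypergeometric tail tends to $(1+\mu)e^{-\mu}$, which is smaller if $\mu<e-1$. So the 3 in the condition for (1) cannot be replaced by any number below $e-2\approx0.718$.

**6. Discussion.**

6.1. *Cancellation.* Stark (2008) points out that errors of opposite sign can cancel in a sum. Claim 1 covers that case when the bounds are common to all precincts. Let $e_p$ be the signed overstatement of a two-candidate margin, with $g\le e_p\le u$ and $g<0$, and take $g_p=g$. The event that the net discrepancy in the sample is at most $z$ corresponds to
$$
t=\frac{z-ng}{u-g},\qquad D=\frac{M-Ng}{u-g}.
$$
If these are integers satisfying (4), the least detectable miscount puts every precinct at one extreme or the other. It leaves no precinct correct, because understatements help to mask overstatements. When the bounds differ among precincts, the results here concern the sum of taints rather than the sum of raw discrepancies.

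6.2. *Other uses.* Suppose an experiment assigns $n$ of $N$ subjects to treatment at random, and responses lie in $[0,1]$. Let $t$ be the treatment total and $D$ the grand total. If (4) holds, the lower-tailed permutation $P$-value for the difference in means is at most $H$. That is Fisher's exact $P$-value, computed as if the totals were counts.

Replicating a population many times carries (1) over to sampling with replacement, with the binomial distribution in place of the hypergeometric.

6.3. *What remains.* I do not know whether (1) holds for all integers $t\le nD/N-1$. For noninteger $t$ or $D$, the bound (5) need not be attained. The bound (7) need not be attained when there are few strata. The stages in Section 4.1 are combined by Bonferroni's inequality, which is not sharp. Finally, Claim 1 gives the best $P$-value for one statistic. Tests that use the individual taints can have more power against some alternatives.

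**7. Conclusions.** The sample sum can be used in audits with calculations as simple as those for the sample maximum. For a simple random sample, an integer total taint and an integer threshold at least three below the mean, all-or-nothing taints are the hardest to detect, and the maximum $P$-value is hypergeometric. For stratified samples at unit-fraction rates and thresholds satisfying (6), a binomial tail is conservative, and it cannot be improved for all stratifications at once.

## APPENDIX

**A.1. Proof of Claim 1.** Condition (4) implies $D-t>1$ and $t<nD/N$. Multiplying $x$ by $D/x(\mathcal N)$ cannot decrease the probability in (5), so assume $x(\mathcal N)=D$. Put
$$
y_p=1-x_p,\qquad L=N-D,\qquad s=n-t,\qquad k=s-1.
$$
Then $y(\mathcal N)=L$, and $nL/N<s\le L$. We must show that $\mathbb P\{y(\mathcal J)\ge s\}\le H$.

For $\lambda\ge1$, define
$$
a=1+\lambda k,\quad b=n-\lambda k,\quad c=\lambda(L-k),\quad d=N-n+1-\lambda(L-k). \tag{8}
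$$
Expanding gives
$$
(a-3)(d-1)-(b+1)(c+1)=\lambda\,[Nk-(n-1)L]-(2N-n+1). \tag{9}
$$
At $\lambda=1$, this equals $(n-1)(D+1)-(t+2)N$, which is nonnegative by (4). The coefficient of $\lambda$ is therefore positive, and (9) is nonnegative for all $\lambda\ge1$.

At $\lambda=1$ we have $b,c\ge1$ and $d=D-t>1$. So (9) forces $a>3$, that is, $k>2$. For $1\le\lambda\le(n-1)/k$, we then have $a>3$ and $b,c\ge1$, so (9) forces $d>1$. Throughout this interval,
$$
a>3,\quad b,c\ge1,\quad d>1,\quad (a-3)(d-1)\ge(b+1)(c+1). \tag{10}
$$

Let $X\sim\operatorname{Beta}(a,c)$ and $Y\sim\operatorname{Beta}(b,d)$ be independent, and set $\Phi(\lambda)=\mathbb P\{X<Y\}$. Then $\Phi(1)=H\in(0,1)$.

*Step 1. Tilting the design.* Let $y_*$ be the $n$th smallest component of $y$. Put $\gamma_*=-1/y_*$, or $\gamma_*=-\infty$ if $y_*=0$. For $\gamma>\gamma_*$, give precinct $p$ the weight
$$
\omega_p=(1+\gamma y_p)_+.
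$$
At least $n$ weights are positive. Give the precincts independent exponential clocks with these rates, and sample the first $n$ to ring. This is the biased urn of Wallenius (1963) and Chesson (1976).

Let $\Psi(\gamma)$ be the chance that the sample has $y$-sum at least $s$. The probability we want is $\Psi(0)$.

As $\gamma\downarrow\gamma_*$, precincts with $y_p>y_*$ eventually have weight zero. The weights of those with $y_p=y_*$ become negligible relative to the weights of any with $y_p<y_*$. So with probability tending to one, the sample consists of the $n$ smallest values. Their sum is at most $nL/N<s$. Hence $\Psi(\gamma)\to0$.

Fix a set $\mathcal S$ of size $n$, and put $W=\sum_{i\notin\mathcal S}\omega_i$. If $W=0$, the sample is $\mathcal S$. If $W>0$, conditioning on the first ring outside $\mathcal S$ shows that the chance of $\mathcal S$ is
$$
P_\gamma(\mathcal S)=\int_0^\infty e^{-r}\prod_{p\in\mathcal S}\big(1-e^{-r\omega_p/W}\big)\,dr.
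$$
Thus $P_\gamma(\mathcal S)$ is continuous in $\gamma$, and smooth except at the finitely many points $-1/y_p$. Away from those points, differentiate and substitute $r=Wv$ to obtain
$$
\frac{d}{d\gamma}P_\gamma(\mathcal S)=\sum_{j\in\mathcal S}\sum_{i\notin\mathcal S}(\omega_j'\omega_i-\omega_i'\omega_j)\,K_{\mathcal S\setminus\{j\}}(\gamma), \tag{11}
$$
where
$$
K_{\mathcal B}(\gamma)=\int_0^\infty v\prod_{p\in\mathcal B}(1-e^{-v\omega_p})\prod_{p\notin\mathcal B}e^{-v\omega_p}\,dv.
$$
Both sides of (11) vanish if $W=0$. The factor $\omega_j'\omega_i-\omega_i'\omega_j$ equals $y_j-y_i$ if both weights are positive, and zero otherwise.

For a set $\mathcal B$ of size $n-1$, call a pair $(i,j)$ of precincts outside $\mathcal B$ *pivotal* if
$$
y(\mathcal B)+y_i<s\le y(\mathcal B)+y_j.
$$
Let $\kappa_{\mathcal B}$ be the sum of the positive numbers $y_j-y_i$ over pivotal pairs. If $\kappa_{\mathcal B}>0$, then $y(\mathcal B)\ge k$.

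Sum (11) over sets with $y(\mathcal S)\ge s$, and group the terms by $\mathcal B=\mathcal S\setminus\{j\}$. Nonpivotal pairs cancel by antisymmetry. Therefore
$$
0\le\Psi'(\gamma)\le\sum_{\mathcal B}\kappa_{\mathcal B}K_{\mathcal B}(\gamma), \tag{12}
$$
with equality on the right for $\gamma>0$.

For $z\in[0,1]^{n-1}$, define
$$
I^\pm(z)=\iint_{v>0,\ \pm\beta>0}e^{-Nv-L\beta}\prod_p\big(e^{v+\beta z_p}-1\big)_+\,dv\,d\beta.
$$
Integrate (12) over $(\gamma_*,0)$ and over $(0,\infty)$, substituting $\beta=v\gamma$. For $p\notin\mathcal B$, use $e^{-v\omega_p}\le e^{-v-\beta y_p}$, which is an equality for $\beta>0$. Writing $y_{\mathcal B}=(y_p)_{p\in\mathcal B}$, we get
$$
\Psi(0)\le\sum_{\mathcal B}\kappa_{\mathcal B}I^-(y_{\mathcal B}),\qquad
\sum_{\mathcal B}\kappa_{\mathcal B}I^+(y_{\mathcal B})\le1-\Psi(0), \tag{13}
$$
where the sums run over sets with $\kappa_{\mathcal B}>0$.

*Step 2. Reducing to two values.* Let $z\in[0,1]^{n-1}$ have sum $k$, and put $\lambda=k/\sum_p z_p^2$. Then $\lambda\ge1$, with equality only if $z$ is a zero–one vector. The Cauchy–Schwarz inequality gives $\lambda\le(n-1)/k$. Also, $1/\lambda\le\max_p z_p$.

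Place mass $\lambda k$ at $1/\lambda$ and mass $n-1-\lambda k$ at zero. These masses have the same moments of orders 0, 1 and 2 as the list $z$. The following comparison of the two is classical; see Denuit, Lefèvre and Shaked (1998).

Fix $v>0$ and $\beta$ with $v+\beta\max_p z_p>0$. On $[0,\max_p z_p]$, let $\phi(r)=\log(e^{v+\beta r}-1)$. The third derivative of $\log(e^w-1)$ is $e^w(e^w+1)/(e^w-1)^3>0$, so $\phi'''$ has the sign of $\beta$.

Let $Q$ be the quadratic that agrees with $\phi$ at 0 and is tangent to it at $1/\lambda$. The interpolation remainder is
$$
\phi(r)-Q(r)=\tfrac16\,\phi'''(\xi)\,r\,(r-1/\lambda)^2
$$
for some $\xi$ in the interval. The sum of $Q$ over the list depends only on the three matched moments. Hence, for $\beta>0$,
$$
\prod_p\big(e^{v+\beta z_p}-1\big)_+\ \ge\ (e^v-1)^{n-1-\lambda k}\,\big(e^{v+\beta/\lambda}-1\big)_+^{\lambda k}, \tag{14}
$$
and for $\beta<0$ the reverse inequality holds. The reverse inequality also holds if $v+\beta\max_p z_p\le0$, because the left side is then zero.

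Multiply the right side of (14) by $e^{-Nv-L\beta}\,dv\,d\beta$, and change variables to
$$
X=1-e^{-(v+\beta/\lambda)},\qquad Y=1-e^{-v}.
$$
The result is
$$
\lambda\,X^{a-1}(1-X)^{c-1}\,Y^{b-1}(1-Y)^{d-1}\,dX\,dY
$$
on the unit square, with the parameters (8). The region $\beta<0$ becomes $X<Y$. By (10), this measure has finite total mass $C>0$. Thus
$$
I^-(z)\le C\,\Phi(\lambda),\qquad I^+(z)\ge C\,(1-\Phi(\lambda)). \tag{15}
$$

*Step 3. $\Phi$ is strictly decreasing on $[1,(n-1)/k]$.* For an integrable function $F$ of $(X,Y)$, write
$$
\Delta[F]=\mathbb E(F\mid X>Y)-\mathbb E(F\mid X<Y).
$$
This functional is linear and vanishes on constants. It is positive if $F$ has the sign of $X-Y$.

Put $R=\log\{(1-Y)/(1-X)\}$. Up to an additive constant, the derivative in $\lambda$ of the joint log density of $(X,Y)$ is $k\log(X/Y)-(L-k)R$. Therefore
$$
\Phi'(\lambda)=-\frac{\Phi(1-\Phi)}{\lambda}\,\Delta\big[(a-1)\log(X/Y)-cR\big]. \tag{16}
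$$

Suppose $F$ is smooth and vanishes on the diagonal. Integrating by parts on each side of the diagonal gives
$$
\Delta\big[X(1-X)\,\partial_XF+(a-(a+c)X)F\big]=0, \tag{17}
$$
$$
\Delta\big[Y(1-Y)\,\partial_YF+(b-(b+d)Y)F\big]=0. \tag{18}
$$
These identities require the bracketed terms to be integrable. In addition, (17) requires $X^a(1-X)^cF\to0$ as $X\to0,1$, and (18) requires $Y^b(1-Y)^dF\to0$ as $Y\to0,1$. The conditions hold in each use below, because $a>3$, $d>1$ and $b,c>0$.

Take $F=R/X$ in (17). The bracket is $1+(a-1)R(1-X)/X-cR$. Hence the $\Delta$ term in (16) equals $(a-1)\,\Delta[\mathrm{KL}/X]$, where
$$
\mathrm{KL}=X\log\frac XY+(1-X)\log\frac{1-X}{1-Y}=\int_Y^X\frac{X-r}{r(1-r)}\,dr.
$$

Define
$$
A=\frac{X-Y}{X(1-Y)},\qquad B=\frac{X-Y}{X},\qquad T=\frac{(X-Y)^2}{X^2(1-Y)}.
$$
If $Y<r<X$, then $r(1-r)<X(1-Y)$. If $X<r<Y$, that inequality is reversed. So $\mathrm{KL}/X-T/2$ has the sign of $X-Y$, and
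$$
\Delta[\mathrm{KL}/X]>\tfrac12\Delta[T]. \tag{19}
$$

It remains to show that $\Delta[T]\ge0$. We use the identities
$$
\frac{(1-X)Y}{X(1-Y)}=1-A,\qquad AY=A-B,\qquad \frac{AY}{X}=A-T. \tag{20}
$$
With $F=AY/X$, the bracket in (17) is $1-A+(a-2)(A-T)-(a+c-2)(A-B)$. Thus
$$
(a-2)\,\Delta[T]=(a+c-2)\,\Delta[B]-(c+1)\,\Delta[A].
$$
With $F=A$, the bracket in (18) is $A-1+bA-(b+d)(A-B)$. Thus
$$
(d-1)\,\Delta[A]=(b+d)\,\Delta[B]. \tag{21}
$$
Eliminating $\Delta[A]$ gives
$$
(a-2)(d-1)\,\Delta[T]=\big[(a-3)(d-1)-(b+1)(c+1)\big]\,\Delta[B].
$$
Since $\Delta[B]>0$, (10) gives $\Delta[T]\ge0$. By (16) and (19), $\Phi'(\lambda)<0$.

*Step 4. The bound.* Suppose $\kappa_{\mathcal B}>0$. Since $y(\mathcal B)\ge k$, we can choose $0\le z\le y_{\mathcal B}$ with sum $k$. Decreasing a component cannot decrease $I^-$ or increase $I^+$. By (15) and $\Phi(\lambda)\le H$,
$$
(1-H)\,I^-(y_{\mathcal B})\le(1-H)\,C\,\Phi(\lambda)\le H\,C\,(1-\Phi(\lambda))\le H\,I^+(z)\le H\,I^+(y_{\mathcal B}). \tag{22}
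$$
Combining (22) with (13) gives $(1-H)\Psi(0)\le H(1-\Psi(0))$. That is $\Psi(0)\le H$, which proves (5).

*Step 5. Equality.* Let $D$ and $t$ be integers. A zero–one population with total $D$ attains $H$. Conversely, suppose $\Psi(0)=H$.

If $t=0$, then $\Psi(0)=\binom qn/\binom Nn$, where $q$ counts the components of $y$ equal to one. Since $H=\binom Ln/\binom Nn>0$, we have $q=L$. The other components must be zero.

Now let $t\ge1$. By (13), some $\kappa_{\mathcal B}$ is positive. For every such $\mathcal B$, the terms in (22) are finite and must all be equal. The second inequality is strict unless $\lambda=1$, and the last is strict unless $z=y_{\mathcal B}$. So every such $y_{\mathcal B}$ consists of $k$ ones and $t$ zeros.

Fix one such set. There is an $i\in\mathcal B$ with $y_i=0$. Because a pivotal pair exists, there is a $j\notin\mathcal B$ with $y_j=1$. If some precinct $p$ had $0<y_p<1$, then $(i,j)$ would be pivotal for $(\mathcal B\setminus\{i\})\cup\{p\}$. That set contains a fractional value, a contradiction. Hence $x$ is a zero–one vector.

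Finally, suppose the original total exceeded $D$. The initial rescaling then produced a nonzero vector with every component below one, so the inequality was strict. ∎

**A.2. Proof of Claim 2.** Write $f=1/m$. By (6), $t<fD$.

*Step 1. Independent draws.* Pad stratum $h$ with fictitious precincts of taint zero until it has $m_hn_h$ precincts. The real precincts in a simple random sample of size $n_h$ from the padded stratum can be extended at random to a simple random sample of size $n_h$ from the real stratum. So padding makes the sample sum stochastically smaller, and it suffices to treat the padded strata.

Draw the sample from stratum $h$ by splitting it at random into $n_h$ blocks of size $m_h$ and choosing one precinct from each block. Condition on the blocks. The sampled taints $Z_i$ are now independent, and their means $q_i$ satisfy
$$
\sum_i q_i=\sum_h x(\mathcal N_h)/m_h\ge fD,\qquad fZ_i\le q_i.
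$$

A finitely supported distribution is a mixture of distributions that have the same mean and use at most two of its support points. Conditioning again, we may assume each $Z_i$ is constant or takes two values $l_i<q_i<r_i$. In the second case put
$$
\rho_i=r_i-l_i\le1,\qquad \sigma_i=r_i-q_i\le(1-f)r_i.
$$

*Step 2. Tilting.* For $0<\sigma<\rho\le1$ with $\sigma\le1-f$, define the increasing function
$$
\Theta_{\rho,\sigma}(\zeta)=\int_0^\zeta\frac{dw}{(1-\rho w)(1-\sigma w)},\qquad \zeta<1/\rho.
$$
Its range is $\big(-\log(\rho/\sigma)/(\rho-\sigma),\ \infty\big)$. Its inverse is
$$
\zeta_{\rho,\sigma}(\tau)=\frac{e^{(\rho-\sigma)\tau}-1}{\rho e^{(\rho-\sigma)\tau}-\sigma}.
$$
For each $\zeta<1$, of either sign, $\Theta_{\rho,\sigma}(\zeta)$ is nondecreasing in $\rho$ and $\sigma$. Put $\zeta_*=\zeta_{1,1-f}$ and $\tau_0=f^{-1}\log(1-f)$. It follows that every $\tau>\tau_0$ lies in the range of $\Theta_{\rho,\sigma}$, and that
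$$
\zeta_{\rho,\sigma}(\tau)\ge\zeta_*(\tau). \tag{23}
$$

For $\tau>\tau_0$, keep the variables independent, and tilt each nonconstant one by setting
$$
\mathbb P_\tau\{Z_i=l_i\}=(\sigma_i/\rho_i)\,e^{-(q_i-l_i)\tau}.
$$
This is below one by the statement about the range, since $q_i-l_i=\rho_i-\sigma_i$. The original distribution corresponds to $\tau=0$.

The logarithmic derivative of $\mathbb P_\tau\{Z_i=l_i\}$ is $l_i-q_i$. That of $\mathbb P_\tau\{Z_i=r_i\}$ is $r_i-q_i-\rho_i\sigma_i\,\zeta_{\rho_i,\sigma_i}(\tau)$. By (23), every possible value $z$ of $Z_i$ satisfies
$$
\frac d{d\tau}\log\mathbb P_\tau\{Z_i=z\}\le z-q_i-\nu_i(z)(1-f)\,\zeta_*(\tau), \tag{24}
$$
where $\nu_i(r_i)=\rho_i\sigma_i/(1-f)$, and $\nu_i(z)=0$ for a lower or constant value. In every case $0\le\nu_i(z)\le z$.

Let $\Psi(\tau)=\mathbb P_\tau\{\sum_iZ_i\le t\}$. As $\tau\to\infty$, each variable concentrates on its largest value. Those values sum to at least $fD>t$, so $\Psi(\tau)\to0$.

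Differentiating one coordinate at a time expresses $-\Psi'$ as a finite sum of terms
$$
G(\tau)=(q_i-l_i)\,\mathbb P_\tau\{Z=z\}.
$$
There is one term for each index $i$ and configuration $z$ with $z_i=l_i$ and $\sum_jz_j\le t<\sum_jz_j+\rho_i$.

Fix a term, and put $V=\sum_j\nu_j(z_j)\in[0,t]$. Define
$$
\pi(\tau)=1-(1-f)e^{-f\tau},\qquad d_V=\frac{fD-t+(1-f)V}{f}.
$$
Then $(\log\pi)'=(1-f)(1-\zeta_*)$ and $(\log(1-\pi))'=-f$. Summing (24) gives
$$
(\log G)'\le t-fD-V(1-f)\,\zeta_*=\big(\log\{\pi^V(1-\pi)^{d_V}\}\big)'.
$$
So $G/\{\pi^V(1-\pi)^{d_V}\}$ is nonincreasing. The map $\pi$ takes $(\tau_0,\infty)$ onto $(0,1)$, with $\pi(0)=f$ and $d\tau=d\pi/\{f(1-\pi)\}$. Therefore
$$
\frac{\int_0^\infty G}{\int_{\tau_0}^\infty G}\le\mathbb P\{Y_V>f\},\qquad Y_V\sim\operatorname{Beta}(V+1,d_V).
$$
Over all terms, the numerators sum to $\Psi(0)$ and the denominators sum to at most one. Hence
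$$
\Psi(0)\le\max_{0\le V\le t}\mathbb P\{Y_V>f\}. \tag{25}
$$

*Step 3. The maximum is at $V=t$.* Use the notation of Step 3 of Appendix A.1, now with $X$ equal to the constant $f$, $Y=Y_V$, $b=V+1$ and $d=d_V$. By (6),
$$
fd-1-(1-f)b=f(D+1)-2-t\ge0. \tag{26}
$$
In particular $d>1$, so (19) and (21) hold with the same proofs.

Up to an additive constant, the derivative in $V$ of the log density of $Y$ is $-\mathrm{KL}/f$. So the derivative of $\mathbb P\{Y_V>f\}$ has the sign of $\Delta[\mathrm{KL}/f]$.

By (20), $fT=B-(1-f)A$. Combining this with (21) and (26),
$$
f(d-1)\,\Delta[T]=\big[fd-1-(1-f)b\big]\,\Delta[B]\ge0.
$$
By (19), the derivative is positive. The maximum in (25) is therefore at $V=t$, where $d_V=D-t$. Averaging over the conditioning in Step 1 proves (7).

For integer $D$ and $t$, $Y_t$ is distributed as the $(t+1)$st smallest of $D$ independent uniform variables, which gives the binomial form. In the configuration described in the claim, the $D$ tainted precincts are sampled independently, each with probability $1/m$. So the bound is attained. ∎

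[^1]: A proportional stratified sample cannot simply be treated as a simple random sample. Footnote 17 of Stark (2008) shows this, and reports numerical evidence from Stanislevic that one extra draw restores the comparison. One extra draw is not always enough. Take ten counties of ten precincts, each with one tainted precinct. Five draws per county miss every tainted precinct with probability $2^{-10}\approx0.00098$. A simple random sample of 49 misses them all with probability about $0.00074$.
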